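# Eliminating "Not Here" without Changing Polarities: A Size Trichotomy for Intermediate Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wernhard's Craig-Lyndon interpolation method for the logic of here and there ends by strengthening a formula with the operator $\mathsf{nh}$ ("not here") to an ordinary formula, without adding polarities of atoms. This step is meaningful in every intermediate propositional logic. We determine its cost: the worst-case size of the smallest result, written without sharing of subformulas, for inputs of size $n$. Exactly three growth rates occur. The cost is polynomial for logics of finite depth. It is $n^{\Theta(\log n)}$ for logics of infinite depth whose canonical frame omits some finite binary tree, such as Gödel-Dummett logic. It is $2^{\Theta(n)}$ for all other logics, including intuitionistic logic. If subformulas may be shared, or polarities may change, polynomial size always suffices. As a consequence, every intermediate logic of infinite depth has implications with polynomial-size Craig interpolants whose Craig-Lyndon interpolants exist but have superpolynomial size, although in classical logic linear size suffices for the same implications.

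## 1. Introduction

The logic of here and there (HT) is the intermediate logic that captures strong equivalence of answer set programs [17]. Wernhard [27], building on joint work with Heuer [11], constructs Craig-Lyndon interpolants for HT in two stages. The first yields an *NHNNF-formula* $C$, a negation normal form with an additional operator $\mathsf{nh}$. The second strengthens $C$ to an ordinary formula, which we call $\Box C$, by turning the clauses of a CNF of $C$ into implications. It preserves the polarities of atoms, but the CNF may be exponentially large, and [27] leaves open whether this can be avoided. The transformation is studied semantically in [28], where it also serves uniform interpolation for HT.

Neither the definition of $\Box C$ nor its meaning depends on there being just two worlds. In any Kripke model, $\Box C$ says that $C$ holds from the current world on. We therefore ask: *which properties of a logic determine the cost of the second stage?* We answer this for all intermediate logics, with no assumption of Kripke completeness or finite axiomatizability (Theorem 18).

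| Logic | Cost for inputs of size $n$ | Examples |
|---|---|---|
| finite depth | $n^{\Theta(1)}$ | classical logic, HT |
| infinite depth, omits a tree | $n^{\Theta(\log n)}$ | Gödel-Dummett logic LC, the logics $\mathrm{BW}_k$ of width at most $k$ |
| omits no tree | $2^{\Theta(n)}$ | intuitionistic logic IPC, Jankov's logic KC |

Size means tree size, and the constants depend on the logic. For HT the CNF can be avoided and quadratic size suffices. For IPC it cannot be avoided, up to the base of the exponential. All three rates already occur among the seven intermediate logics with Craig interpolation [19], which also have Craig-Lyndon interpolation [16].

The closest earlier classification is by ten Cate, Kuijer and Wolter [4]. For normal modal logics that contain or are contained in S4 or GL, they show that tabularity separates "propositionally sized" interpolants from exponential ones. They count distinct subformulas and do not constrain polarities. Under either of these conventions our problem is polynomial in every logic (Proposition 7). Jeřábek [14] proves exponential lower bounds on formula size in fragments of IPC with restricted connectives. Dvorkin [7] studies when monotone modal formulas have positive equivalents at all. In classical logic, lower bounds for Craig-Lyndon interpolants follow from monotone circuit complexity [1]. Our hard formulas are classically just read-once DNFs, so their difficulty is due to the logic alone.

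The middle class needs the most work. Its upper bound rests on a structure theorem for posets that omit a tree (Theorem 10), and its lower bound on a lifting theorem from communication complexity. The exponential lower bound is a direct counting argument.

After fixing notation (Sect. 2), we relate omitted trees to a syntactic class of formulas (Sect. 3). We then give the polynomial constructions (Sect. 4), the structure theorem (Sect. 5), the quasi-polynomial construction (Sect. 6) and the lower bounds (Sect. 7). Sect. 8 assembles the trichotomy and applies it to interpolation. Sect. 9 lists open issues.

## 2. Logics

*Formulas* are built from atoms, $\top$ and $\bot$ with $\land,\lor,\to$, and $\lnot A$ abbreviates $A\to\bot$. The *size* $|A|$ is the number of occurrences of atoms and constants. An occurrence is *negative* if it lies in an odd number of antecedents, and *positive* otherwise. As in [27], $\mathsf{voc}^\pm(A)$ is the set of atoms of $A$, each paired with the polarities in which it occurs.

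An *intermediate logic* $L$ is a consistent extension of IPC that is closed under modus ponens and substitution. We write $A\models_L B$ for $(A\to B)\in L$ and $\equiv_L$ for equivalence in $L$. The subscript is dropped for IPC. A *model* is a poset with a persistent valuation, and $\Vdash$ is intuitionistic forcing. The *canonical model* of $L$ consists of the prime theories containing $L$, ordered by inclusion. Each of its worlds forces exactly its members. See [5] for background.

**The Second Stage.** An *NHNNF-formula* is built with $\land,\lor$ from *items* $p$, $\lnot p$, $\lnot\lnot p$, $\mathsf{nh}(p)$, $\top$, $\bot$, where $p$ is an atom. Its size is the number of item occurrences. The occurrence of $p$ in $\mathsf{nh}(p)$ is negative. We extend forcing by
$$w\Vdash\mathsf{nh}(p)\quad\text{iff}\quad w\nVdash p.$$
At the *here* world of an HT model, this agrees with having the value $\mathsf T$ in [27].

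To obtain $\Box C$, convert $C$ to CNF by distributivity and replace each clause $\mathsf{nh}(p_1)\lor\dots\lor\mathsf{nh}(p_k)\lor F$, with $F$ free of $\mathsf{nh}$, by $p_1\land\dots\land p_k\to F$. In every model,
$$w\Vdash\Box C\quad\text{iff}\quad v\Vdash C\text{ for all }v\ge w. \tag{1}$$
So $\Box C$ is the weakest formula that entails $C$, which is what the second stage asks for.

**Definition 1.** An *$L$-strengthening* of an NHNNF-formula $C$ is a formula $F$ with $F\equiv_L\Box C$ and $\mathsf{voc}^\pm(F)\subseteq\mathsf{voc}^\pm(C)$. The *cost* $c_L(n)$ is the least number such that every NHNNF-formula of size at most $n$ has an $L$-strengthening of size at most $c_L(n)$.

Conjunctions of distinct atoms give the first of the following bounds, and $\Box C$ itself gives the second:
$$n\le c_L(n)\le 2^n(3n+2). \tag{2}$$

**Depth and Trees.** Let $T_h$ be the set of binary words of length at most $h$ under the prefix order. A *copy* of $T_h$ in a poset is an induced subposet isomorphic to $T_h$. The logic $L$ *omits a tree* if, for some $h$, its canonical frame has no copy of $T_h$. It has *depth at most $d$* if chains in its canonical frame have at most $d$ elements. Every logic of finite depth omits a tree. We use the standard fact that a logic of infinite depth is contained in LC, that is, valid on all finite chains [12, 5].

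**Communication Complexity.** We cite two results. In the *separation game* for nonempty sets $\mathcal A,\mathcal B$ of classical valuations, Alice holds a member of $\mathcal A$ and Bob a member of $\mathcal B$. They must agree on a variable that is true for Alice and false for Bob. A formula *separates* if it is built with $\land,\lor$ only, is true on $\mathcal A$ and is false on $\mathcal B$. All protocols are deterministic.

**Fact A** (Karchmer and Wigderson [15], with formula balancing [22, 26]). A protocol with $c$ bits yields a separating formula of size at most $2^c$. A separating formula of size $s$ yields a protocol with $O(\log(s+1))$ bits.

**Fact B** (Raz and McKenzie [20]; see also [10, 18]). There are constants $c\in\mathbb N$ and $\gamma>0$ such that the following holds for all large $d$ and $\ell=d^c$. Let $\Sigma$ be a search problem on $\{0,1\}^d$ that needs decision trees of depth $D$. Let Alice hold $x\in[\ell]^d$ and Bob $y\in(\{0,1\}^\ell)^d$. Then solving $\Sigma$ on $(y_1(x_1),\dots,y_d(x_d))$ takes at least $\gamma D\log d$ bits.

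## 3. NNIL-Formulas and Omitted Trees

A formula is *NNIL* [25] if no implication occurs in the antecedent of another. This is the *body-normalized* form of [27], except that negations count as implications. We call the antecedents *bodies*, and the occurrences of atoms and constants outside bodies *heads*. Whether a body is forced at a world depends only on the valuation of that world.

The material of this section belongs to the theory of NNIL and subframe formulas [25, 3, 5]. We include proofs of the forms we need. A *map of models* is an order-preserving map $f$ such that $w$ and $f(w)$ force the same atoms.

**Lemma 2.** Let $G$ be NNIL.

(i) If $f$ is a map of models and $f(w)\Vdash G$, then $w\Vdash G$.

(ii) If $G$ is refuted at a world $w$ of $\mathcal M$, then some model on some $T_h$ refutes $G$ at its root and has a map into $\mathcal M$ that sends the root to $w$.

*Proof.* (i) is an induction on $G$. For $G=N\to G'$, if $v\ge w$ forces $N$, then $f(v)\ge f(w)$ forces $N$ and hence $G'$. So $v\Vdash G'$.

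For (ii) we show by induction that every $h$ at least the height of $G$ works, with valuations pulled back along the map. For a head, take the constant map. Otherwise send the root to $w$ and use the induction hypothesis on both subtrees. For a disjunction, use the two disjuncts at $w$. For a conjunction, use a refuted conjunct twice. For $N\to G'$, use $G'$ twice, at a world $v\ge w$ that forces $N$ and refutes $G'$. ∎

Call a model *saturated* if $\lnot\lnot a$ is forced throughout for every atom $a$.

**Lemma 3.** Suppose $L$ omits no tree, and let $\mathcal T$ be a model on $T_h$. Then $\mathcal T$ has a map into a saturated model $\mathcal N$ that forces $L$ throughout and in which every world either forces all atoms or has the valuation of a node of $\mathcal T$.

*Proof.* Let $(w_t)$ be a copy of $T_{h+1}$ in the canonical frame. Let $E_t$ be the conjunction of one member of $w_t\setminus w_s$ for each $s\not\ge t$. Then $E_t\in w_s$ iff $t\le s$, and $E_t=\top$ for the root. Let $Z_0$ be the disjunction of all $E_s\land E_t$ with $s,t$ incomparable and of all $E_t$ with $t\notin T_h$. Put $Z=Z_0\lor\lnot Z_0$ and
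$$\sigma(a)=Z\lor\bigvee\{E_t : t\in T_h,\ t\Vdash a\}.$$
Let $\mathcal N$ be the canonical frame with $a$ forced at $w$ iff $\sigma(a)\in w$. It forces $L$, because $L$ is closed under substitution. It is saturated, because $\lnot\lnot Z$ is in IPC.

If $Z\in w$, then $w$ forces all atoms. Otherwise $\{t:E_t\in w\}$ is a nonempty chain in $T_h$, and $w$ has the valuation of its greatest element. For $t\in T_h$ we have $Z_0\notin w_t$. Also $\lnot Z_0\notin w_t$, because some $w_s\supseteq w_t$ has $s\notin T_h$. Hence $t\mapsto w_t$ is a map of models. ∎

**Proposition 4.** $L$ omits a tree iff $L$ contains an NNIL-formula that is not in IPC.

*Proof.* If $L$ omits no tree, then by Lemmas 2 and 3 every NNIL-formula outside IPC is refuted in a model of $L$. Conversely, suppose $T_h$ is omitted. With atoms $r_s$ for $s\in T_h$, define
$$\beta_t=\bigwedge_{s\not\ge t}r_s\ \to\ r_t\lor\bigvee_{t'\text{ child of }t}\beta_{t'},$$
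and let $\beta$ be the formula for the root. A refutation of $\beta$ provides worlds $w_t$, increasing in $t$, such that $w_t$ refutes $r_t$ and forces $r_s$ for all $s\not\ge t$. Then $w_t\le w_s$ implies $t\le s$, so these worlds form a copy of $T_h$. Hence $\beta\in L$. But $\beta$ is refuted on $T_h$ if $r_s$ is forced at the nodes $u\not\le s$. ∎

Thus LC and $\mathrm{BW}_k$ omit a tree, as their usual axioms are NNIL. No logic contained in KC omits a tree. Indeed, by Lemma 2(i), a refuted NNIL-formula stays refuted when a greatest world is added.

## 4. Polynomial Constructions

### 4.1. An Assumption on the Form of the Input

Call $C$ *pure* if its items are constants, $\mathsf{nh}(p)$ with $p\in P$, and atoms $q\in Q$, where $P$ and $Q$ are disjoint and contain only atoms of $C$. Forcing of a pure formula depends only on the valuation of the current world.

For upper bounds it suffices to treat pure formulas. Replace every item $p$, $\lnot p$ or $\lnot\lnot p$ by a fresh atom, strengthen, and substitute back. This preserves the requirements of Definition 1 and at most triples the size. In Sects. 4 and 6, $C$ is pure and has size $n$.

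A formula is *sound* if, in every model, each world that forces it forces $C$.

**Lemma 5.** Let $G$ be a sound NNIL-formula. Suppose that $G$ is forced throughout every finite model that forces $C$ throughout and whose frame is an induced subposet of the canonical frame of $L$. Then $G\equiv_L\Box C$.

*Proof.* Soundness, persistence and (1) give $G\models\Box C$. Suppose a world $w$ of the canonical model forces $\Box C$ and refutes $G$. The image of the map from Lemma 2(ii) is a finite submodel above $w$, so it forces $C$ throughout. By Lemma 2(i) it refutes $G$, a contradiction. ∎

### 4.2. Logics of Finite Depth

Let $\Psi(Z)$ be $C$ with each $\mathsf{nh}(p)$ replaced by $p\to Z$. Using $Z$ as a relative falsum goes back to Friedman [8]. Iterating from $\bot$ is the usual approximation of a least fixed point, studied for IPC in [9].

**Theorem 6.** If $L$ has depth at most $d$, then $c_L(n)\le 3(2n)^d$.

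*Proof.* We make two observations.

(a) *If $Z$ is sound, so is $\Psi(Z)$.* Let $w\Vdash\Psi(Z)$. If $w\Vdash Z$ we are done. Otherwise $w\Vdash p\to Z$ implies $w\Vdash\mathsf{nh}(p)$, and so $w\Vdash C$.

(b) *If $w\Vdash C$, and $Z$ is forced at every $v\ge w$ that forces more atoms of $P$ than $w$, then $w\Vdash\Psi(Z)$.* Indeed, in this situation $w\Vdash\mathsf{nh}(p)$ implies $w\Vdash p\to Z$.

By (a), the NNIL-formula $\Psi^d(\bot)$ is sound. Consider a model that forces $C$ throughout. By (b) and induction on $k$, a world from which all chains have at most $k$ elements forces $\Psi^k(\bot)$. So Lemma 5 applies. Polarities are preserved, and $|\Psi(Z)|\le 2n|Z|$. ∎

For HT we have $d=2$, so the second stage needs only quadratic size.

### 4.3. Relaxing the Requirements

Each of two relaxations makes the problem polynomial for IPC, and hence for every $L$.

**Proposition 7.** (i) $C$ has an IPC-strengthening with $O(n^2)$ distinct subformulas.

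(ii) There is a formula $H\equiv\Box C$ of size $n^{O(1)}$ over the atoms of $C$, in which the atoms of $Q$ occur only positively.

*Proof.* (i) Take $\Psi^{n+1}(\bot)$, which is sound by (a). By (b) and induction, in a model that forces $C$ throughout, a world that refutes at most $k$ atoms of $P$ forces $\Psi^{k+1}(\bot)$.

(ii) We use Berkowitz's idea of removing negations one slice at a time [2]. Let $\Theta_k$ be a polynomial-size formula without $\to$ that says that at least $k$ atoms of $P$ are true [24]. Here $\Theta_0=\top$ and $\Theta_{|P|+1}=\bot$. At a world that forces exactly $k$ atoms of $P$, the formula $p\to\Theta_{k+1}$ is forced iff $\mathsf{nh}(p)$ is. So by (1) we can take
$$H=\bigwedge_{k=0}^{|P|}\bigl(\Theta_k\to\Theta_{k+1}\lor\Psi(\Theta_{k+1})\bigr).\qquad∎$$

## 5. Posets that Omit a Tree

Fix a finite poset $W$ and write ${\uparrow}x=\{y:y\ge x\}$. A set $D$ is *convex* if $x\le y\le z$ with $x,z\in D$ implies $y\in D$. Chains may be empty.

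**Definition 8.** A set $R\subseteq W$ has *rank at most $0$* if it is empty. It has *rank at most $k+1$* if for each $x\in R$ there is a chain $K\subseteq W$ such that $R\cap{\uparrow}x\cap D$ has rank at most $k$ for every convex $D\subseteq W$ disjoint from $K$.

By induction on $k$, having rank at most $k$ passes to subsets and implies having rank at most $k+1$. The choice $K=\{x\}$ shows that $R$ has rank at most $|R|$. We write $\mathrm{rk}(R)$ for the least bound.

**Lemma 9.** (i) If $\mathrm{rk}(R\cap{\uparrow}x)\le k$ for all $x\in R$, then $\mathrm{rk}(R)\le k$.

(ii) $\mathrm{rk}(R_1\cup R_2)\le\mathrm{rk}(R_1)+\mathrm{rk}(R_2)$.

*Proof.* (i) is immediate from the definition. For (ii), use induction on the sum. If $x\in R_1$, take the chain for $R_1$ and $x$. For convex $D$ disjoint from it,
$$(R_1\cup R_2)\cap{\uparrow}x\cap D\subseteq(R_1\cap{\uparrow}x\cap D)\cup R_2,$$
and the first set in the union on the right has smaller rank than $R_1$. The case $x\in R_2$ is symmetric. ∎

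**Theorem 10.** Let $\rho_1=1$ and $\rho_{h+1}=6(h+1)\rho_h+1$. For $h\ge1$, every $R\subseteq W$ without a copy of $T_h$ has rank at most $\rho_h$.

*Proof.* If $R$ has no copy of $T_1$, then each $R\cap{\uparrow}x$ with $x\in R$ is a chain and can serve as $K$.

Now assume the statement for $h$, put $\rho=\rho_h$, and let $R$ have no copy of $T_{h+1}$. Fix $x\in R$ and put $R_x=R\cap{\uparrow}x$. From now on "copy" means copy of $T_h$. We have:

$(*)$ For any two copies in $R_x$, some element of one is comparable with (possibly equal to) some element of the other.

Otherwise $x$ lies in neither, and together with $x$ they form a copy of $T_{h+1}$.

A *stack* is a sequence of copies $B_1<\dots<B_l$, where $<$ holds elementwise. Take a longest stack in $R_x$. Let $c_i$ be the least element of $B_i$, and put $K=\{c_1,\dots,c_l\}$. Let $D$ be convex and disjoint from $K$, and put $R'=R_x\cap D$. We must show $\mathrm{rk}(R')\le 6(h+1)\rho$. This follows from two claims.

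*Claim 1. $R'$ contains no stack of length $6$.*

Suppose $E_1<\dots<E_6$ is one. The $c_i$ that lie above no element of $D$ form an initial segment $c_1,\dots,c_t$. If $t<l$, then by convexity $c_{t+1}$ lies below no element of $D$.

If $t\ge3$, then $(*)$ gives comparable $b\in B_{t-1}$ and $e\in E_1$. As $b<c_t$, we cannot have $e\le b$. Hence $B_{t-2}<b\le e<E_2$.

If $t+2\le l$, then $(*)$ gives comparable $b\in B_{t+1}$ and $e\in E_6$. As $c_{t+1}\le b$, we cannot have $b\le e$. Hence $E_5<e\le b<B_{t+2}$.

So the $B_i$ with $i\le t-2$, followed by $E_2,\dots,E_5$ and the $B_i$ with $i\ge t+2$, form a stack of length at least $l+1$. This is a contradiction.

*Claim 2. Every upset $U$ of $R'$ with $\mathrm{rk}(U)>k(h+1)\rho$ contains a stack of length $k$.*

First let $U_1,U_2$ be any upsets of $R'$. No element of $U_1\setminus U_2$ is comparable with an element of $U_2\setminus U_1$. By $(*)$, one of these two sets contains no copy, and so has rank at most $\rho$. Lemma 9(ii) gives
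$$\mathrm{rk}(U_1\cap U_2)\ge\min\bigl(\mathrm{rk}(U_1),\mathrm{rk}(U_2)\bigr)-\rho .$$
By intersecting in pairs, it follows that $2^h$ upsets of rank greater than $\theta$ have an intersection of rank greater than $\theta-h\rho$.

We now use induction on $k$, the case $k=0$ being trivial. For $k\ge 1$ put $\theta=k(h+1)\rho-\rho$ and $U_0=\{y\in U:\mathrm{rk}(U\cap{\uparrow}y)\le\theta\}$. By Lemma 9(i), $\mathrm{rk}(U_0)\le\theta$. By Lemma 9(ii), $\mathrm{rk}(U\setminus U_0)>\rho$, so $U\setminus U_0$ contains a copy $E$.

Let $U'$ be the intersection of the sets $U\cap{\uparrow}y$ over the $2^h$ leaves $y$ of $E$. It is an upset of rank greater than $\theta-h\rho=(k-1)(h+1)\rho$, so it contains a stack of length $k-1$. Since $h\ge1$, the copy $E$ has no greatest element, and hence $E<U'$. Prefixing $E$ gives a stack of length $k$. ∎

## 6. A Quasi-Polynomial Construction

**Theorem 11.** If $L$ omits a tree, then $c_L(n)\le n^{O(\log n)}$.

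The proof occupies this section. We first build a formula that handles chains, and then nest it once for each unit of rank.

A *link* is a pair $(a,b)$ with $a\in P\cup\{\top\}$ and $b\in Q\cup\{\bot\}$. A valuation *violates* the link if it makes $a$ true and $b$ false. Valuations of $P\cup Q$ are ordered by inclusion.

**Lemma 12.** There is a formula $M$ of size $n^{O(\log n)}$, with links as its variables and without $\to$, that has the following properties.

(M1) If a valuation falsifies $C$, then $M$ is false when exactly the links violated by it are set to false.

(M2) If all members of a chain of valuations satisfy $C$, then $M$ is true when exactly the links violated by some member are set to false.

*Proof.* If no valuation falsifies $C$, take $M=\top$. Otherwise we adapt the binary search protocol for connectivity [15]. Alice holds a chain $v_1<\dots<v_d$ satisfying $C$, so $0\le d\le n+1$. Bob holds $u$ falsifying $C$. By Fact A, it suffices to find with $O(\log^2 n)$ bits a link that is violated by $u$ and by no $v_i$.

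Alice announces $d$. Call a position $k$ *low* if the players know some $a\in P\cup\{\top\}$ that is true in $u$ and false in $v_1,\dots,v_k$. Call it *high* if they know some $b\in Q\cup\{\bot\}$ that is false in $u$ and true in $v_k,\dots,v_d$. Position $0$ is low by $\top$, and position $d+1$ is high by $\bot$.

For $1\le k\le d$, apply Fact A to $C$, with its items as variables. With $O(\log n)$ bits this finds an item that is true in $v_k$ and false in $u$. An item $\mathsf{nh}(p)$ makes $k$ low, and an item $q$ makes it high. Binary search with $O(\log n)$ such tests finds a low position $k$ such that $k+1$ is high. Their witnesses form the required link. ∎

Define
$$\Phi_0(Z)=Z,\qquad \Phi_{k+1}(Z)=M\bigl[(a,b):=a\to\Phi_k(Z\lor b)\bigr].$$
By induction, $|\Phi_k(Z)|\le|M|^k(|Z|+2k)$. The formula $\Phi_k(\bot)$ is NNIL and has only polarities of $C$.

**Lemma 13.** (i) In any model, if $w\Vdash\Phi_k(Z)$, then $w\Vdash Z$ or $w\Vdash C$.

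(ii) In a finite model that forces $C$ throughout, if $R=\{v\ge w:v\nVdash Z\}$ has rank at most $k$, then $w\Vdash\Phi_k(Z)$.

*Proof.* Both parts are inductions on $k$, for all $Z$ and $w$, and the case $k=0$ is trivial.

(i) Suppose $w$ forces neither $Z$ nor $C$. If $w$ violates $(a,b)$, then $w\nVdash\Phi_k(Z\lor b)$ by the induction hypothesis. So $w$ refutes the formula substituted for this link. By (M1) and monotonicity of $M$, it refutes $\Phi_{k+1}(Z)$.

(ii) Let $\mathrm{rk}(R)\le k+1$. If $R$ is nonempty, then $w$ is its least element, and we take the chain $K$ for $R$ and $w$. Otherwise let $K$ be empty. Consider a link $(a,b)$ that no world of $K$ violates. The set $D$ of worlds that violate it is convex and disjoint from $K$, so $\mathrm{rk}(R\cap D)\le k$. For every $v\ge w$ that forces $a$,
$$\{u\ge v:u\nVdash Z\lor b\}\subseteq R\cap D .$$
By the induction hypothesis $v\Vdash\Phi_k(Z\lor b)$. Thus $w$ forces the formula substituted for each such link, and (M2) gives $w\Vdash\Phi_{k+1}(Z)$. ∎

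*Proof of Theorem 11.* Let the canonical frame omit $T_h$, where $h\ge1$. By Theorem 10 and Lemma 13, the formula $\Phi_{\rho_h}(\bot)$ meets the conditions of Lemma 5. Its size is at most $|M|^{\rho_h}(2\rho_h+1)$. ∎

## 7. Lower Bounds

One family of formulas, of size $2m+1$, gives both lower bounds:
$$C_m=r\lor\bigvee_{i=1}^m\bigl(\mathsf{nh}(p_i)\land q_i\bigr).$$

**Theorem 14.** Let $F$ be an $L$-strengthening of $C_m$.

1. If $L$ has infinite depth, then $|F|\ge m^{\Omega(\log m)}$.
2. If $L$ omits no tree, then $|F|\ge(4/3)^{m/3}$.

We first bring $F$ into a normal form and then prove the two parts in turn.

### 7.1. Polarity Allows Body-Normalization for Free

For $X,Y\subseteq[m]$, let $(X,Y)$ be the valuation whose true atoms are the $p_i$ with $i\in X$ and the $q_i$ with $i\in Y$. It satisfies $C_m$ iff $Y\not\subseteq X$, and then we call it *good*. Let $\mathcal U_m$ be the model of all good pairs, ordered componentwise.

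An *$m$-formula* is an NNIL-formula whose bodies are built from $p_1,\dots,p_m,\top$ and whose heads are among $q_1,\dots,q_m,\top,\bot$. Its classical value under $(X,Y)$ is antitone in $X$ and monotone in $Y$.

**Lemma 15.** Let $L$ have infinite depth, and let $F$ be an $L$-strengthening of $C_m$. There is an $m$-formula $G$ with $|G|\le|F|$ such that:

(G1) $G$ is classically false under $(S,S)$ for every $S\subseteq[m]$.

(G2) $G$ is forced throughout every chain of good pairs, taken as a model by itself.

(G3) If $L$ omits no tree, then $G$ is forced throughout $\mathcal U_m$.

*Proof.* In a saturated model, $\lnot\lnot A$ is forced throughout for every $\bot$-free $A$, so $A\to\bot$ is equivalent to $\bot$. Simplify $F$ bottom-up with this equivalence, the laws for $\bot$ under $\land$ and $\lor$, and $\bot\to A\equiv\top$. The result $F'$ is equivalent to $F$ on saturated models, is no larger, and has no new polarities. It is either $\bot$ or $\bot$-free. It is not $\bot$, since $F$ holds in the one-world model that forces all atoms.

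Obtain $F^*$ from $F'$ by replacing every negatively occurring implication with its consequent. Write $A^*$ for the result of this operation on a subformula occurrence $A$. The operation strengthens negative occurrences and weakens positive ones, so $F'\models F^*$. The $p_i$ occur only negatively and the other atoms only positively. Hence $G=F^*[r:=\bot]$ is an $m$-formula.

(G1) Consider a chain $w_1<w_2<w_3$. The world $w_1$ has the valuation $(S,S)$, the world $w_2$ additionally forces $r$ and all $q_i$, and $w_3$ forces all atoms. This is a saturated model of $L$ with $w_1\nVdash C_m$, so $w_1\nVdash F'$. All subformulas of $F'$ are forced at $w_3$. A simultaneous induction shows:

- A positive occurrence $A$ is forced at $w_2$. It is forced at $w_1$ iff $A^*$ is classically true under $(S,S)$.
- A negative occurrence $A$ is forced at $w_1$ iff it is forced at $w_2$ iff $A^*$ is classically true under $(S,S)$.

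For a positive implication, the consequent holds at $w_2$ and $w_3$, so only $w_1$ matters. For a negative implication, the antecedent holds at $w_2$ and the consequent has the same value at $w_1$ and $w_2$. So at both worlds the implication has the value of its consequent. The other cases are immediate, and (G1) follows.

(G2) Add to the chain a greatest world that forces all atoms. The result is a saturated model of $L$ that forces $C_m$ throughout, and hence also $F$, $F'$ and $F^*$. By Lemma 2(i), the original chain forces $F^*$. There $r$ is false.

(G3) Otherwise $\mathcal U_m$ refutes $F^*$. By Lemma 2(ii), so does a model $\mathcal T$ on some $T_h$ whose valuations are all good. The model $\mathcal N$ of Lemma 3 forces $C_m$ throughout, and hence also $F$, $F'$ and $F^*$. This contradicts Lemma 2(i). ∎

### 7.2. Chains

*Proof of Theorem 14.1.* Let $G$ be as in Lemma 15, and let $s=|G|$. The following equivalences hold on all chains, including one-world models. Here $\circ$ is $\land$ or $\lor$.
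$$\begin{aligned}
N\to(A\circ B)&\ \equiv\ (N\to A)\circ(N\to B), & N\to(N'\to A)&\ \equiv\ N\land N'\to A,\\
N\land N'\to b&\ \equiv\ (N\to b)\lor(N'\to b), & N\lor N'\to b&\ \equiv\ (N\to b)\land(N'\to b).
\end{aligned}$$
Apply the first row to $\top\to G$ as long as possible, and then the second row. This gives a combination by $\land,\lor$ of at most $s(s+1)$ implications $a\to b$, where $a$ is $\top$ or some $p_i$, and $b$ is a head.

Suppose Alice holds a chain of good pairs and Bob holds a set $S$. By (G1), (G2) and Fact A, they can find with $O(\log(s+1))$ bits one of these implications that is forced throughout the chain and classically false under $(S,S)$.

Let $\Sigma$ be the search problem on $z\in\{0,1\}^d$ whose only correct answer is $t$ if $z=1^t0^{d-t}$, and where any answer in $\{0,\dots,d\}$ is correct otherwise. A decision tree for $\Sigma$ has at least $d+1$ leaves, and so has depth at least $\log_2(d+1)$.

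With $c$ from Fact B, take the largest $d$ with $d^{c+1}\le m$. Put $\ell=d^c$ and regard $[d]\times[\ell]$ as a subset of $[m]$. Given $x$, Alice puts $i_k=(k,x_k)$ and forms the chain of the good pairs
$$\bigl([m]\setminus\{i_k,\dots,i_d\},\ \{i_1,\dots,i_k\}\bigr),\qquad k=1,\dots,d .$$
Given $y$, Bob forms $S=\{(k,j):y_k(j)=1\}$. They find an implication $a\to b$ as above. Let $a$ fail at the first $\alpha$ worlds of the chain and $b$ at the first $\beta$ worlds. Since $a\to b$ is forced, $\beta\le\alpha$. Alice announces $\alpha$.

Suppose $z=(y_1(x_1),\dots,y_d(x_d))$ equals $1^t0^{d-t}$. Then $i_k\in S$ iff $k\le t$.

- As $a$ is true under $(S,S)$, either $\alpha=0$, or $a=p_{i_k}$ with $\alpha=k\le t$.
- As $b$ is false under $(S,S)$, either $\beta=d$, or $b=q_{i_k}$ with $\beta=k-1\ge t$.

Thus $t\le\beta\le\alpha\le t$, and the answer is correct. Fact B gives $O(\log(s+1)+\log d)\ge\gamma\log^2 d$. Since $\log d=\Omega(\log m)$, the claim follows. ∎

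### 7.3. Trees

**Definition 16.** A set $S\subseteq[m]$ is *critical* for an $m$-formula $G$ if $G$ is classically false under $(S,S)$ and is forced in $\mathcal U_m$ at every world $(X,Y)$ with $X\supseteq S$.

The following proof combines Spira's choice of a central subformula [22] with the counting by projection familiar from the Sauer-Shelah lemma [21, 23].

**Lemma 17.** For $m\ge0$, an $m$-formula with $s$ heads has at most $s^3(3/2)^m$ critical sets.

*Proof.* Put $\lambda=3/2$. We use induction on $s$, for all $m$ simultaneously.

Let $s=1$, with head $b$, and let $S$ be critical. Under $(S,S)$ all bodies are true and $b$ is false. For each $i\notin S$, the world $(S,\{i\})$ forces $G$ and all bodies, so $b=q_i$. Hence $S=[m]$ if $b=\bot$, and $S=[m]\setminus\{i\}$ if $b=q_i$. There is at most one critical set.

Let $s\ge2$. Descend from the root outside the bodies, always to a child with the most heads, until a subformula $G_1$ with $s_1\le2s/3$ heads is reached. Then both $s_1$ and $s_2=s-s_1$ lie in $[s/3,2s/3]$. Define:

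- $N$, the conjunction of the bodies of the implications on the path to $G_1$;
- $G_2$, the disjunction of the siblings at the disjunctions on this path, or $\bot$ if there are none;
- $G_3$, the result of replacing $G_1$ by $\top$ and simplifying.

Both $G_2$ and $G_3$ are $m$-formulas with at most $s_2$ heads. We have
$$G\models G_3\qquad\text{and}\qquad G\land N\models G_1\lor G_2 .$$
Moreover, if $G$ is classically false and $G_3$ is classically true, then the replacement changes the value of every formula on the path. In that case $N$ is true and both $G_1$ and $G_2$ are false.

A set that is critical for $G$ and falsifies $G_3$ is critical for $G_3$. There are at most $s_2^3\lambda^m$ such sets. Let $\mathcal S$ be the family of the remaining critical sets for $G$. For $j\in[m]$, let $\mathcal S_j$ consist of those $R\subseteq[j-1]$ for which there are $S,S'\in\mathcal S$ with
$$S\cap[j]=R\qquad\text{and}\qquad S'\cap[j]=R\cup\{j\}.$$
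The number of traces of $\mathcal S$ on $[j]$ exceeds the number of its traces on $[j-1]$ by $|\mathcal S_j|$. Therefore $|\mathcal S|\le1+\sum_j|\mathcal S_j|$.

Fix $j$. Let $\tau$ replace $p_j,\dots,p_m$ and $q_j$ by $\top$, and $q_{j+1},\dots,q_m$ by $\bot$. It turns $m$-formulas into $(j-1)$-formulas with the same number of heads. For $X,Y\subseteq[j-1]$ put
$$\iota(X,Y)=\bigl(X\cup\{j,\dots,m\},\ Y\cup\{j\}\bigr).$$
The map $\iota$ preserves order and goodness. Each atom $a$ has under $\iota(X,Y)$ the value that $\tau a$ has under $(X,Y)$.

*Claim. Every $R\in\mathcal S_j$ is critical for $\tau G_1$ or for $\tau G_2$.*

Take witnesses $S,S'$. Since $j\notin S$, the pair $(S,\{j\})$ is a world of $\mathcal U_m$. It forces $G$ because $S$ is critical, and it forces $N$ because $S\in\mathcal S$. So it forces $G_k$ for some $k\in\{1,2\}$.

If $(X,Y)$ is a world of $\mathcal U_{j-1}$ with $X\supseteq R$, then $\iota(X,Y)\ge(S,\{j\})$, so $\iota(X,Y)\Vdash G_k$. Apply Lemma 2(i) to $\iota$, with the frame of $\mathcal U_{j-1}$ carrying the valuations $\iota(X,Y)$. This gives $(X,Y)\Vdash\tau G_k$ in $\mathcal U_{j-1}$.

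Since $S'\in\mathcal S$, the formula $G_k$ is classically false under $(S',S')$. The first component of $\iota(R,R)$ contains $S'$, and the second is contained in $S'$. So $G_k$ is false under $\iota(R,R)$, that is, $\tau G_k$ is false under $(R,R)$. This proves the claim.

By the induction hypothesis, $|\mathcal S_j|\le(s_1^3+s_2^3)\lambda^{j-1}$. Since $\sum_{j=1}^m\lambda^{j-1}=2(\lambda^m-1)$, the number of critical sets for $G$ is at most
$$s_2^3\lambda^m+1+2(s_1^3+s_2^3)(\lambda^m-1)\ \le\ (2s_1^3+3s_2^3)\lambda^m\ \le\ s^3\lambda^m .$$
The last step holds because $2(1-x)^3+3x^3$ is convex on $[1/3,2/3]$, with values $19/27$ and $26/27$ at the endpoints. ∎

*Proof of Theorem 14.2.* A logic that omits no tree has infinite depth, so Lemma 15 applies. By (G1) and (G3), all $2^m$ sets are critical for $G$. Lemma 17 gives $2^m\le|F|^3(3/2)^m$. ∎

## 8. The Trichotomy and Craig-Lyndon Interpolation

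The upper and lower bounds match.

**Theorem 18.** Let $L$ be an intermediate propositional logic.

1. If $L$ has finite depth, then $c_L(n)=n^{\Theta(1)}$.
2. If $L$ has infinite depth and omits a tree, then $c_L(n)=n^{\Theta(\log n)}$.
3. If $L$ omits no tree, then $c_L(n)=2^{\Theta(n)}$.

The third case applies exactly if $L$ contains the same NNIL-formulas as IPC.

*Proof.* Combine (2) with Theorems 6, 11 and 14 and Proposition 4. ∎

The lower bounds carry over to interpolants obtained by any method. For $A\models_L B$, a *Craig interpolant* is a formula $I$ over the common atoms with $A\models_L I\models_L B$. It is a *Craig-Lyndon interpolant* if in addition $\mathsf{voc}^\pm(I)\subseteq\mathsf{voc}^\pm(A)\cap\mathsf{voc}^\pm(B)$.

**Corollary 19.** There are formulas $A_m\models B_m$ of size $m^{O(1)}$ such that, in every intermediate logic $L$, they have a Craig interpolant of size $m^{O(1)}$ and also have a Craig-Lyndon interpolant. The least size of a Craig-Lyndon interpolant is $m^{\Theta(1)}$, $m^{\Theta(\log m)}$ or $2^{\Theta(m)}$, according to the three cases of Theorem 18. In classical logic it is at most $3m+1$.

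*Proof.* Let $B_m\equiv\Box C_m$ be the formula of Proposition 7(ii). Let $B'_m$ be $B_m$ with each $p_i$ renamed to a fresh atom $p_i'$, and put
$$A_m=B'_m\land\bigwedge_{i=1}^m(p_i\to p_i').$$
At a world that forces $A_m$, the item $\mathsf{nh}(p'_i)$ implies $\mathsf{nh}(p_i)$, so $C_m$ is forced. By (1), $A_m\models B_m$, and $B_m$ is itself a Craig interpolant.

We have $\mathsf{voc}^\pm(A_m)\cap\mathsf{voc}^\pm(B_m)=\mathsf{voc}^\pm(C_m)$. Hence every $L$-strengthening of $C_m$ is a Craig-Lyndon interpolant. Conversely, let $I$ be a Craig-Lyndon interpolant. Substituting $p_i$ for $p_i'$ in $A_m\models_L I$ gives $B_m\models_L I$, so $I$ is an $L$-strengthening of $C_m$.

The bounds now follow from Theorems 14 and 18, together with the fact that $I$ must mention all atoms of $C_m$. Classically, we can take $C_m$ with $\lnot$ in place of $\mathsf{nh}$. ∎

## 9. Conclusion

The second stage of the method of [27] can be made cheap for HT because HT has finite depth. In infinite depth, preserving polarities has a superpolynomial price in tree size. It is quasi-polynomial if the logic omits a tree and exponential otherwise. Our results concern this stage only. They give no upper bound for the preliminary interpolant of the first stage.

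The constants remain to be determined. For IPC, the least size of a strengthening of $C_m$ lies between $(4/3)^{m/3}$ and $O(m2^m)$. For logics that omit $T_h$, our exponent is $O(\rho_h\log n)$, and we do not know whether the factorial growth of $\rho_h$ is necessary. We also do not know whether it is decidable, given finitely many axioms, which case of Theorem 18 applies.

## References

1. N. Alon, R. B. Boppana, The monotone circuit complexity of Boolean functions, Combinatorica 7 (1987).
2. S. J. Berkowitz, On some relationships between monotone and non-monotone circuit complexity, Technical report, University of Toronto, 1982.
3. N. Bezhanishvili, D. de Jongh, Stable formulas in intuitionistic logic, Notre Dame J. Formal Logic 59 (2018).
4. B. ten Cate, L. Kuijer, F. Wolter, The size of interpolants in modal logics, LICS 2026. arXiv:2511.04577.
5. A. Chagrov, M. Zakharyaschev, Modal Logic, Oxford University Press, 1997.
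6. M. Dummett, A propositional calculus with denumerable matrix, J. Symbolic Logic 24 (1959).
7. L. Dvorkin, Monotonicity versus positivity in modal logics, 2026. arXiv:2602.02837.
8. H. Friedman, Classically and intuitionistically provably recursive functions, in: Higher Set Theory, Springer, 1978.
9. S. Ghilardi, M. J. Gouveia, L. Santocanale, Fixed-point elimination in the intuitionistic propositional calculus (extended version), 2018. arXiv:1803.01552.
10. M. Göös, T. Pitassi, T. Watson, Deterministic communication vs. partition number, SIAM J. Comput. 47 (2018).
11. J. Heuer, C. Wernhard, Synthesizing strongly equivalent logic programs: Beth definability for answer set programs via Craig interpolation in first-order logic, IJCAR 2024.
12. T. Hosoi, On intermediate logics I, J. Fac. Sci. Univ. Tokyo, Sect. I, 14 (1967).
13. V. A. Jankov, The calculus of the weak "law of excluded middle", Math. USSR Izvestija 2 (1968).
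14. E. Jeřábek, Proof complexity of intuitionistic implicational formulas, Ann. Pure Appl. Logic 168 (2017). arXiv:1512.05667.
15. M. Karchmer, A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, SIAM J. Discrete Math. 3 (1990).
16. T. Kurahashi, Lyndon interpolation property for extensions of S4 and intermediate propositional logics, 2024. arXiv:2407.00505.
17. V. Lifschitz, D. Pearce, A. Valverde, Strongly equivalent logic programs, ACM Trans. Comput. Logic 2 (2001).
18. S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang, Lifting with sunflowers, ITCS 2022.
19. L. L. Maksimova, Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras, Algebra and Logic 16 (1977).
20. R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999).
21. N. Sauer, On the density of families of sets, J. Combin. Theory A 13 (1972).
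22. P. M. Spira, On time-hardware complexity tradeoffs for Boolean functions, 4th Hawaii Symposium on System Sciences, 1971.
23. S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, Pacific J. Math. 41 (1972).
24. L. G. Valiant, Short monotone formulae for the majority function, J. Algorithms 5 (1984).
25. A. Visser, J. van Benthem, D. de Jongh, G. R. Renardel de Lavalette, NNIL, a study in intuitionistic propositional logic, in: Modal Logic and Process Algebra, CSLI, 1995.
26. I. Wegener, Relating monotone formula size and monotone depth of Boolean functions, Inform. Process. Lett. 16 (1983).
27. C. Wernhard, Craig-Lyndon interpolation for the logic of here and there with a variation of Mints' sequent system, CI-BD-SOQE 2026. arXiv:2601.04080.
28. C. Wernhard, Interpolation in the logic of here and there, 2026. arXiv:2612.34236.

The logics LC and KC originate in [6] and [13]. The removal of $\bot$ in Lemma 15 is the familiar device behind Jankov's theorem that KC and IPC have the same $\bot$-free theorems [13].
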